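# Convex-Quadratic Valid Inequalities and the Semidefinite Programming Relaxation: Exact Descriptions and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujie and Kojima showed that, under a Slater condition, the convex aggregations of $m$ quadratic inequalities in $n$ variables cut out the closure of the projected SDP (semidefinite programming) relaxation. We remove both the condition and the closure by allowing weights that are polynomials of degree less than $\min\{m,n\}$ in an infinitesimal. This degree is optimal in the worst case. For real sum-of-squares weights, applied in rounds of even degrees $D_1,\dots,D_t$, we prove that the resulting set lies in the closure of the projection for every system if and only if $\sum_j\lfloor\log_2D_j\rfloor\ge\min\{m,n\}$. We also determine the threshold for feasible systems, the optimal worst-case rate at which bounded-trace solutions fill the closure under the Slater condition, and the quadratic parts for which the original identity is unconditional.

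**Key words:** Semidefinite program, nonconvex quadratic program, valid inequality, facial reduction, sum of squares.

## 1. Introduction

Let $\mathcal S^n$ denote the space of $n\times n$ symmetric matrices, with inner product $A\bullet B=\operatorname{Tr}AB$, and let $\mathcal S^n_+$ denote its positive semidefinite cone. For $m,n\ge1$, consider the QP (quadratic program)

$$\text{Minimize } c^Tx\ \text{ subject to } x\in F\equiv\{x\in R^n: f_k(x)\le0\ (k=1,\dots,m)\},\tag{1}$$

where $f_k(x)=\pi_k+q_k^Tx+x^TQ_kx$ and $Q_k\in\mathcal S^n$. The feasible region of its SDP relaxation is

$$\widehat{\mathcal G}\equiv\{Y\in\mathcal S_+^{1+n}:Y_{00}=1,\ P_k\bullet Y\le0\ (k=1,\dots,m)\},\qquad P_k\equiv\begin{pmatrix}\pi_k&q_k^T/2\\q_k/2&Q_k\end{pmatrix}.$$

Let $\widehat F\equiv\{(Y_{01},\dots,Y_{0n})^T:Y\in\widehat{\mathcal G}\}$. Taking a Schur complement gives

$$x\in\widehat F\iff f_k(x)+Q_k\bullet Z\le0\ (k=1,\dots,m)\ \text{ for some }Z\in\mathcal S^n_+.\tag{2}$$

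For $s\in R^m$, write $f_s\equiv\sum_ks_kf_k$ and $Q(s)\equiv\sum_ks_kQ_k$. A second relaxation of $F$ imposes all the convex aggregations of the constraints:

$$\widetilde T\equiv\{s\ge0:Q(s)\in\mathcal S^n_+\},\qquad\widetilde F\equiv\{x:f_s(x)\le0\ \text{ for all }s\in\widetilde T\}.$$

Fujie and Kojima [3] compared the two relaxations under the following hypothesis.

CONDITION 1.1. *The set $\widehat{\mathcal G}$ contains a positive definite matrix.*

This is equivalent to Condition 1.2 of [3], since a small perturbation moves such a matrix into the relative interior of the polyhedron defined by the linear constraints.

THEOREM 1.2 ([3, Theorem 2.1]). *We have $\widehat F\subseteq\widetilde F$. Under Condition 1.1, $\widetilde F=\operatorname{cl}\widehat F$.*

Kojima and Tunçel [10] presented an exact equivalence of the two relaxations in their work on successive convex relaxations of compact sets. The identity $\widehat F=\widetilde F$ is now commonly used under the hypothesis that $Q(s)$ is positive definite for some $s\ge0$; see Wang and Kılınç-Karzan [17, Lemma 1]. Some hypothesis is needed. The examples of Section 3 show that neither the closure nor Condition 1.1 can be deleted from Theorem 1.2, even when $F$ is compact.

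General tools for SDPs without a Slater point include the facial reduction of Borwein and Wolkowicz [2] and the exact duals of Ramana [14] and of Liu and Pataki [12]. Hu [7] recently showed that one reduction step suffices for the SDP relaxation of a linearly constrained 0-1 program. Klep and Schweighofer [9] gave sum-of-squares certificates for linear matrix inequalities. In Lasserre's hierarchy [11], a ball constraint removes the duality gap [8], and Baldi and Mourrain [1] describe the general discrepancy through a real radical.

We borrow several ideas. Infinitesimal weights are a form of lexicographic separation [5], and we construct them by facial reduction. The repeated squaring in Lemma 4.4 follows an idea of [9], and Lemma 4.6 adapts Sturm's error bound [16]. Our extremal examples are variants of the Lazard–Mora–Philippon system, for which Grigoriev and Vorobjov [4] proved exponential lower bounds on the degree of refutations.

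Our aim is to determine exactly what must be added to the convex aggregations for Theorem 1.2 to become unconditional, and to quantify the closure in that theorem.

## 2. Main Theorems

Put $\kappa\equiv\min\{m,n\}$. We call $s^1,\dots,s^l\ge0$ a *reducing sequence* if the sets

$$B_0\equiv R^n,\qquad B_j\equiv\{x\in B_{j-1}:f_{s^j}(x)=0\}$$

satisfy $f_{s^j}\ge0$ on $B_{j-1}$ and $\emptyset\ne B_j\ne B_{j-1}$ for $j=1,\dots,l$. Each $B_j$ is then an affine subspace containing $F$. Let $d$ be the least length of a reducing sequence that cannot be extended. Condition 1.1 implies $d=0$, since a first step would make $\sum_ks^1_kP_k$ nonzero and positive semidefinite.

We first enlarge the set of weights. Order the real polynomials in an indeterminate $\epsilon$ by declaring a polynomial positive when its lowest nonzero coefficient is positive. Let $\widetilde T_r$ consist of all

$$s(\epsilon)=s^1+\epsilon s^2+\dots+\epsilon^{r-1}s^r,\qquad s^1,\dots,s^r\in R^m_+,$$

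such that $u^TQ(s(\epsilon))u\ge0$ in this order for every $u\in R^n$. In other words, $f_{s(\epsilon)}$ is a convex function from $R^n$ to $R[\epsilon]$. Define

$$\widetilde F_r\equiv\{x\in R^n:f_{s(\epsilon)}(x)\le0\ \text{ for all }s(\epsilon)\in\widetilde T_r\}.$$

Then $\widetilde F=\widetilde F_1\supseteq\widetilde F_2\supseteq\cdots$.

THEOREM 2.1.

*(i) For every QP (1), $\widehat F\subseteq\widetilde F_r$ for all $r\ge1$, and $\widetilde F_{d+1}\subseteq\operatorname{cl}\widehat F$.*

*(ii) For every QP (1), $\widehat F=\widetilde F_\kappa$.*

*(iii) For all $m,n\ge2$, there is a QP (1) with $F\ne\emptyset$ and $\widetilde F_{\kappa-1}\not\subseteq\operatorname{cl}\widehat F$.*

Theorem 1.2 is contained in the case $d=0$ of (i).

If we insist on real inequalities, two remedies are available. We may let the weights depend on $x$, or we may aggregate again on the affine hull of the set already obtained. For an affine subspace $A$ and an even $D\ge2$, let $M_D(A)$ be the cone of polynomials that agree on $A$ with some

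$$\sigma_0-\sum_{k=1}^m\sigma_kf_k.$$

Here all $\sigma_k$ are sums of squares, $\deg\sigma_0\le D$, and $\deg\sigma_k\le D-2$ for $k\ge1$. Put

$$\Phi_D(A)\equiv\{x\in A:g(x)\le0\ \text{ for all convex }g\text{ with }\deg g\le2,\ -g\in M_D(A)\},$$

and $\Phi_D(\emptyset)\equiv\emptyset$. Given even integers $D_1,\dots,D_t\ge2$, where $t\ge1$, define

$$C_0\equiv R^n,\qquad C_j\equiv\Phi_{D_j}(\operatorname{aff}C_{j-1}),\qquad L\equiv\sum_{j=1}^t\lfloor\log_2D_j\rfloor.$$

Each $C_j$ is a closed convex set containing $F$. Also $\Phi_2(R^n)=\widetilde F$, because $f_s=g+\sigma_0$ is convex whenever $g$ is convex and $\sigma_0$ is a quadratic sum of squares. The counterpart of the nontrivial inclusion in Theorem 1.2 is therefore

$$C_t\subseteq\operatorname{cl}\widehat F.\tag{3}$$

THEOREM 2.2. *Fix $m$, $n$ and $D_1,\dots,D_t$.*

*(i) A QP (1) satisfies (3) whenever $L\ge\min\{d+1,\kappa\}$.*

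*(ii) Every QP (1) satisfies (3) if and only if $L\ge\min\{m,n\}$.*

*(iii) Every QP (1) with $F\ne\emptyset$ satisfies (3) if and only if*

$$L\ge\begin{cases}\min\{m,n\}&\text{when }D_t\text{ is a power of }2,\\ \min\{m,n-1\}&\text{otherwise.}\end{cases}$$

The next theorem sharpens Theorem 1.2 under its own hypothesis. Let $\widehat F(\rho)$ be the projection of $\{Y\in\widehat{\mathcal G}:\operatorname{Tr}Y\le\rho\}$.

THEOREM 2.3. *Let $m,n\ge2$ and $\gamma\equiv1/(2^{\kappa-1}-1)$.*

*(i) Under Condition 1.1, $\operatorname{dist}(x,\widehat F(\rho))=O(\rho^{-\gamma})$ as $\rho\to\infty$, uniformly for $x$ in any bounded subset of $\widetilde F$. The constant depends on the QP and the subset.*

*(ii) Some QP (1) satisfying Condition 1.1 has $0\in\widetilde F$ and $\operatorname{dist}(0,\widehat F(\rho))\ge\rho^{-\gamma}$ for all $\rho>0$.*

Finally, we identify the quadratic parts for which no remedy is needed.

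THEOREM 2.4. *Fix $Q_1,\dots,Q_m$, and let $\mathcal K\equiv\{(Q_k\bullet Z)_{k=1}^m:Z\in\mathcal S^n_+\}+R^m_+$. The following are equivalent.*

*(a) $\mathcal K$ is closed.*

*(b) $\widehat F=\widetilde F$ for all choices of $\pi_k,q_k$.*

*(c) $\operatorname{cl}\widehat F=\widetilde F$ for all choices with $F\ne\emptyset$.*

*(d) $\widehat F=\widetilde F$ for all choices satisfying Condition 1.1.*

Closedness of such cones is a familiar condition in conic duality; see Pataki [13] for criteria. Section 4 contains the proofs of the four theorems.

## 3. Some Implications of the Main Theorems

By Theorem 2.1, minimizing $c^Tx$ over $\widetilde F_\kappa$ always gives the value and the projected minimizers of the SDP relaxation.

Theorem 2.2 has two extreme cases. With constant weights, the worst-case number of rounds is exactly $\min\{m,n\}$, even for feasible QPs. With one round, the least degree that works for all QPs is $2^{\min\{m,n\}}$. For feasible QPs with $n\ge2$, that degree is

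$$\min\{2^m,\ 2^{n-1}+2\}.$$

The proofs of the upper bounds use $m$ only as a bound on the dimension of the span of $Q_1,\dots,Q_m$. In those bounds $m$ may be replaced by this dimension, or by $1$ if it is zero. In particular, linear constraints need not be counted.

We now describe the extremal examples. For $2\le\nu\le\kappa$, let

$$\begin{aligned}
&f_1=x_1^2,\qquad f_k=x_k^2-x_{k-1}x_\nu\quad(2\le k\le\nu-1),\\
&f_\nu=h(x)-x_{\nu-1}x_\nu,\qquad f_k=-1\quad(k>\nu),
\end{aligned}\tag{4}$$

where $h$ is $1$, $x_\nu$, or (if $\nu<n$) $x_{\nu+1}$. Write $E_i\equiv\{x:x_1=\dots=x_i=0\}$, with $E_0=R^n$.

In a positive semidefinite matrix, a zero diagonal entry forces a zero row. The constraints therefore force rows $1,\dots,\nu-1$ of every $Y\in\widehat{\mathcal G}$ to vanish, one after another. Hence

$$F=\widehat F=\{x\in E_{\nu-1}:h(x)\le0\}.\tag{5}$$

For $m=n=\nu=2$ and $h=x_2$, the set $\widehat F$ is a half-line, whereas $\widetilde F$ is the whole line $x_1=0$. The missing inequality $x_2\le0$ is supplied by the weight vector $(1,\epsilon)$, or by a second round on that line. It is also supplied by one round of degree four, since for every $\delta>0$,

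$$\delta-x_2=\frac{(x_1x_2-2\delta)^2}{4\delta}-\frac{x_2^2}{4\delta}f_1-f_2.$$

The second example, for $\kappa\ge2$, is

$$\begin{aligned}
&f_1=x_1^2-x_1,\qquad f_2=1-x_1x_2,\\
&f_k=x_{k-1}^2-x_1x_k\quad(3\le k\le\kappa),\qquad f_k=-1\quad(k>\kappa).
\end{aligned}\tag{6}$$

Taking $x_1=1/2$ and $x_2,\dots,x_\kappa$ rapidly increasing gives a strictly feasible point, so Condition 1.1 holds. If $s\in\widetilde T$, zero diagonal entries of $Q(s)$ successively force $s_\kappa=\dots=s_2=0$. Thus $\widetilde F=\{x:0\le x_1\le1\}$. But $0\notin\widehat F$, since $Y_{11}\le0$ is incompatible with $Y_{12}\ge1$.

In both two-variable examples, appending the linear bounds $-3\le x_j\le3$ makes $F$ compact and preserves the discrepancy.

## 4. Proof of Theorems 2.1–2.4

We begin with six lemmas.

LEMMA 4.1. *Let $V$ be a subspace of $R^N$, $G_1,\dots,G_m\in\mathcal S^N$ and $b\in R^m$. Suppose that no $Z\in\mathcal S^N_+$ with range exactly $V$ satisfies $b_k+G_k\bullet Z\le0$ for all $k$. Then there is an $s\ge0$ such that $b^Ts\ge0$, the form $\sum_ks_kG_k$ is positive semidefinite on $V$, and either $b^Ts>0$ or this form is nonzero on $V$.*

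*Proof.* Let $\Omega$ be the set of vectors $(b_k+G_k\bullet Z)_k$, where $Z\in\mathcal S^N_+$ has range contained in $V$. Its relative interior is the image of the matrices with range exactly $V$, and so misses $-R^m_+$.

By [15, Theorem 20.2], a nonempty polyhedron missing the relative interior of a nonempty convex set $\Omega$ can be separated from $\Omega$ by a hyperplane not containing $\Omega$. Thus there are $s$ and $\alpha$ with $s^Tv\le\alpha$ on $-R^m_+$ and $s^Tv\ge\alpha$ on $\Omega$, the latter inequality being strict somewhere. The first inequality gives $s\ge0$ and $\alpha\ge0$. The second gives the remaining assertions. □

We call $s^1,\dots,s^l\ge0$ a *flag* if each form $Q(s^j)$ is positive semidefinite and nonzero on $W_{j-1}$, where

$$W_0\equiv R^n,\qquad W_j\equiv\{u\in W_{j-1}:u^TQ(s^j)u=0\}.$$

A reducing sequence is a flag, with $W_j$ the direction space of $B_j$. Indeed, for any $x^0\in B_j$ we have $f_{s^j}(x)=(x-x^0)^TQ(s^j)(x-x^0)$ on $B_{j-1}$.

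LEMMA 4.2. *Let $s^1,\dots,s^l$ be a flag.*

*(i) If $s\ge0$ and $Q(s)$ is positive semidefinite on $W_l$, then $s^1+\dots+\epsilon^{l-1}s^l+\epsilon^ls\in\widetilde T_{l+1}$.*

*(ii) If $l=\kappa-1$ and $x\notin\widehat F$, then some such $s$ satisfies $f_s(x)>0$.*

*Proof.* (i) Evaluate the quadratic part at $u\in R^n$. If $j$ is the first index with $u\notin W_j$, the lowest nonzero coefficient is $u^TQ(s^j)u>0$. If $u\in W_l$, the value is $\epsilon^lu^TQ(s)u\ge0$.

(ii) Each step lowers $\dim W_j$. It also lowers the dimension of the span of the restricted forms $Q_k|_{W_j}$, because restriction to $W_j$ annihilates the nonzero form $Q(s^j)|_{W_{j-1}}$. Whether $\kappa=n$ or $\kappa=m$, the forms $Q_k|_{W_l}$ therefore span a space of dimension at most one. Hence

$$\{(Q_k\bullet Z)_k:Z\in\mathcal S^n_+,\ \operatorname{range}Z\subseteq W_l\}+R^m_+$$

is the sum of $R^m_+$ and a cone contained in a line, and is closed. By (2), it does not contain $-(f_k(x))_k$. Separating this point from the cone gives $s$. □

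For an affine subspace $B$, define

$$\widetilde F[B]\equiv\{x\in B:f_s(x)\le0\ \text{ for all }s\ge0\text{ such that }f_s\text{ is convex on }B\}.$$

LEMMA 4.3. *If a reducing sequence of length $l$ cannot be extended, or if $l=\kappa-1$, then $\widetilde F[B_l]\subseteq\operatorname{cl}\widehat F$. In particular, this inclusion holds for some reducing sequence of length $l=\min\{d,\kappa-1\}$.*

*Proof.* The case $l=\kappa-1$ follows from Lemma 4.2(ii). Suppose that the sequence cannot be extended, and let $x\in\widetilde F[B_l]$.

If $s\ge0$ and $f_s\ge0$ on $B_l$, then $f_s$ is convex on $B_l$, so $f_s(x)=0$. As there is no extension, $f_s$ vanishes on all of $B_l$. Now apply Lemma 4.1 with $G_k=P_k$, $b=0$ and $V=\operatorname{span}(\{1\}\times B_l)$. Its conclusion is impossible, so after scaling we obtain $\bar Y\in\widehat{\mathcal G}$ with range $V$. Its projection $\bar x$ lies in $B_l$, and its Schur complement $\bar Z$ has range $W_l$.

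Let $x_\theta=(1-\theta)x+\theta\bar x$, where $0<\theta<1$. If $s\ge0$ and $Q(s)$ is positive semidefinite on $W_l$, then

$$f_s(x_\theta)\le\theta f_s(\bar x)\le-\theta\,Q(s)\bullet\bar Z\le0.$$

The last inequality is strict unless $Q(s)$ vanishes on $W_l$. Lemma 4.1, with $G_k=Q_k$, $b_k=f_k(x_\theta)$ and $V=W_l$, now shows by (2) that $x_\theta\in\widehat F$. Let $\theta\to0$.

For the last assertion, truncate a nonextendable sequence of length $d$. □

Write $\phi\preceq\psi$ if $\psi-\phi$ is a sum of squares. The binomial formula shows that $0\preceq\phi\preceq\psi$ implies $\phi^e\preceq\psi^e$ for every integer $e\ge1$. We use the classical fact that nonnegative quadratic polynomials and nonnegative univariate polynomials are sums of squares.

Define the linear space

$$N_D(A)\equiv\{\phi:\delta\pm\phi\in M_D(A)\ \text{ for every }\delta>0\}.$$

For $1\le a\le2e$ and $\delta>0$, the univariate polynomials $\delta\pm\tau^a+K\tau^{2e}$ are nonnegative when $K$ is large. Substituting $\tau=\phi$ gives

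$$-\phi^{2e}\in M_D(A),\quad 2e\deg\phi\le D\quad\Longrightarrow\quad\phi,\phi^2,\dots,\phi^{2e}\in N_D(A).\tag{7}$$

LEMMA 4.4. *Fix a reducing sequence of length $l$, and put $u_j(x)=\operatorname{dist}(x,B_j)^2$. Let $A\subseteq B_i$ be an affine subspace, $1\le p\le l-i$ and $e=2^{p-1}$.*

*(i) $-u_{i+p}^e\in M_{2e}(A)$.*

*(ii) If $\deg\beta\le2$ and $\beta$ vanishes on $B_{i+p}$, then $-\beta^{2e}\in M_{4e}(A)$.*

*(iii) If $v$ is affine and vanishes on $B_{i+p}$, then $-v^{2e}\in M_{2e}(A)$. Consequently $\Phi_D(A)\subseteq B_{i+p}$ for $D\ge2^p$.*

*Proof.* We first deduce (ii) and (iii) from (i) for the same $p$. In suitable orthonormal affine coordinates, $u_{i+p}=\sum_av_a^2$, where the coordinates $v_a$ define $B_{i+p}$. Then $\beta=\sum_av_ah_a$ with affine $h_a$. Lagrange's identity gives $\beta^2\preceq u_{i+p}H$, where $H=\sum_ah_a^2$. Hence $\beta^{2e}\preceq u_{i+p}^eH^e$, and multiplying (i) by $H^e$ proves (ii).

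Similarly, $v^2\preceq Ku_{i+p}$ for some $K$, which gives the first part of (iii). By (7), the inequalities $\pm v\le\delta$ hold on $\Phi_D(A)$ for all $\delta>0$. This gives the second part.

We prove (i) by induction on $p$. For $j<l$, choose a positive multiple $s$ of $s^{j+1}$ such that $\phi\equiv f_s-u_{j+1}\ge0$ on $B_j$. Let $\Pi_j$ be the orthogonal projection onto $B_j$. Since $\phi\circ\Pi_j$ is a nonnegative quadratic,

$$\mu\equiv\phi\circ\Pi_j-f_s\in M_2(A),$$

and $\beta\equiv\mu+u_{j+1}=\phi\circ\Pi_j-\phi$ vanishes on $B_j$.

For $j=i$, this shows that $-u_{i+1}=\mu$ on $A$, which is the case $p=1$. For the inductive step take $j=i+p$, and expand

$$\beta^{2e}-u_{j+1}^{2e}=\sum_{a=1}^{2e}\binom{2e}{a}\mu^au_{j+1}^{2e-a}.$$

A term with even $a$ is a sum of squares of degree at most $4e$. A term with odd $a$ is $\mu$ times a sum of squares of degree at most $4e-2$. The sum therefore belongs to $M_{4e}(A)$. Adding (ii) gives $-u_{j+1}^{2e}\in M_{4e}(A)$, which is (i) for $p+1$. □

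The next lemma shows that, for (4), a round makes no more progress than Lemma 4.4 guarantees.

LEMMA 4.5. *Consider (4). Let $p=\lfloor\log_2D\rfloor$, $j=i+p\le\nu-1$, and let $A\supseteq E_i$ be an affine subspace.*

*(i) If $j\le\nu-2$ or $h\in\{1,x_{\nu+1}\}$, then $E_j\subseteq\Phi_D(A)$.*

*(ii) If $j=\nu-1$, $h=x_\nu$ and $D=2^p$, then $\Phi_D(A)$ contains the $\nu$th unit vector.*

*Proof.* Let $g$ be convex with $-g\in M_D(A)$. For some $K$,

$$g(x)\le K(1+\|x\|)^{D-2}\max\{0,f_1(x),\dots,f_m(x)\}\qquad(x\in E_i).\tag{8}$$

(i) Let $a\in E_j$ and $b=2+\max_k|a_k|$. For large $\tau$, define $\xi^\pm\in E_i$ by

$$\xi^\pm_k=a_k\pm b\quad(j<k<\nu),\qquad\xi^\pm_\nu=a_\nu\pm\tau,\qquad\xi^\pm_k=a_k\quad(k>\nu).$$

Determine the coordinates $j,j-1,\dots,i+1$, in this order, from the equations $f_{j+1}=f_j=\dots=f_{i+2}=0$.

By the hypothesis, the first equation makes $\xi^\pm_j\xi^\pm_\nu$ independent of $\tau$. Hence $\xi^\pm_j=O(\tau^{-1})$. Each subsequent coordinate is the square of the preceding one divided by $\xi^\pm_\nu$, so

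$$\xi^\pm_{j-r}=O\big(\tau^{-(2^{r+1}-1)}\big)\qquad(0\le r\le p-1).$$

We have $f_k(\xi^\pm)=0$ for $k\le i$. For $j+2\le k\le\nu$, we have $\xi^\pm_{k-1}\xi^\pm_\nu\ge2(\tau-|a_\nu|)$, while the other term of $f_k$ is at most $\tau+O(1)$. Thus, for large $\tau$, only constraint $i+1$ can be violated, and

$$f_{i+1}(\xi^\pm)=(\xi^\pm_{i+1})^2=O\big(\tau^{2-2^{p+1}}\big).$$

Since $D<2^{p+1}$, (8) gives $\limsup_{\tau\to\infty} g(\xi^\pm)\le0$. The midpoint of $\xi^+$ and $\xi^-$ tends to $a$. Convexity and continuity give $g(a)\le0$.

(ii) Define $\xi\in E_i$ by $\xi_\nu=\tau$, $\xi_k=0$ for $k>\nu$, and

$$\xi_{\nu-1-r}=\tau^{-(2^r-1)}\qquad(0\le r\le p-1).$$

Only constraint $i+1$ is violated, and $f_{i+1}(\xi)=\tau^{2-D}$. By (8), $g(\xi)$ is bounded above as $\tau\to\infty$, and $g(0)\le0$. Convexity gives $\limsup g(\xi/\tau)\le0$. Finally, $\xi/\tau$ tends to the $\nu$th unit vector. □

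For the last lemma, put $\eta(s)\equiv\max\{0,-\lambda_{\min}(Q(s))\}$. For a polyhedral cone $S\subseteq R^m$, let $U$ be the orthogonal complement of the common kernel of the matrices $Q(s)$, $s\in S$. The *index* of $S$ is $\min\{\dim U,\dim\operatorname{span}Q(S)\}$.

We use Hoffman's bound [6]: the distance to the nonempty solution set of a fixed finite linear system is at most a constant times the largest constraint violation.

LEMMA 4.6. *If $S$ has index at most $r$, where $r\ge1$, then on bounded subsets of $S$,*

$$\operatorname{dist}\big(s,\{s'\in S:Q(s')\in\mathcal S^n_+\}\big)=O\big(\eta(s)^{2^{1-r}}\big).$$

*Proof.* If $r=1$, the matrices $Q(s)$, $s\in S$, are multiples of one matrix. Then $\eta$ is a maximum of finitely many linear functions on $S$, and Hoffman's bound applies.

Let $r\ge2$. If $Q(\bar s)$ is positive definite on $U$ for some $\bar s\in S$, then $Q(s+K\eta(s)\bar s)\in\mathcal S^n_+$ for a fixed $K$, which suffices.

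Otherwise, separation gives a nonzero $Z\in\mathcal S^n_+$ with range in $U$ and $Q(s)\bullet Z\le0$ on $S$. The matrix $G=Q(s)+\eta(s)I$ is positive semidefinite, and

$$\|GZ^{1/2}\|_F^2\le\lambda_{\max}(G)\,G\bullet Z=O(\eta(s)).$$

Hence $Q(s)Z=O(\eta(s)^{1/2})$. By Hoffman's bound, $s$ is within $O(\eta(s)^{1/2})$ of a point $s'$ in

$$S'\equiv\{s'\in S:Q(s')Z=0\},$$

and $\eta(s')=O(\eta(s)^{1/2})$. Both dimensions in the definition of the index are smaller for $S'$ than for $S$, because the range of $Z$ is a nonzero subspace of $U$. Apply the induction hypothesis to $s'$. □

*Proof of Theorem 2.1.* (i) Let $x\in\widehat F$, and write the matrix in (2) as $Z=\sum_aw_aw_a^T$. For $s(\epsilon)\in\widetilde T_r$,

$$f_{s(\epsilon)}(x)\le-\sum_aw_a^TQ(s(\epsilon))w_a\le0.$$

Thus $x\in\widetilde F_r$.

Next take a nonextendable reducing sequence of length $d$ and a point $x\in\widetilde F_{d+1}$. If $s\ge0$ and $f_s$ is convex on $B_d$, Lemma 4.2(i) gives

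$$f_{s^1}(x)+\dots+\epsilon^{d-1}f_{s^d}(x)+\epsilon^df_s(x)\le0.$$

A first index $j$ with $x\notin B_j$ would make the lowest nonzero coefficient positive. Hence $x\in B_d$ and $f_s(x)\le0$. By Lemma 4.3, $x\in\operatorname{cl}\widehat F$.

(ii) Let $x\notin\widehat F$. Among the flags of length $l\le\kappa-1$ with $f_{s^1}(x)=\dots=f_{s^l}(x)=0$, choose a longest one. The empty flag is allowed.

There is an $s\ge0$ with $Q(s)$ positive semidefinite on $W_l$ and $f_s(x)>0$. For $l=\kappa-1$, this is Lemma 4.2(ii). For $l<\kappa-1$, apply Lemma 4.1 with $G_k=Q_k$, $b_k=f_k(x)$ and $V=W_l$. The outcome $f_s(x)=0$ is excluded because it would lengthen the flag.

The weight vector in Lemma 4.2(i) now gives the value $\epsilon^lf_s(x)>0$ at $x$. Therefore $x\notin\widetilde F_\kappa$.

(iii) Take (4) with $\nu=\kappa$ and $h=x_\nu$, and let $s(\epsilon)\in\widetilde T_{\kappa-1}$. We claim that $s^i_k=0$ for $i<k\le\kappa$.

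Suppose that this holds for the coefficients preceding $s^i$. Their quadratic forms vanish on $E_{i-1}$, so $Q(s^i)$ is positive semidefinite there. This form has no $x_\nu^2$ term. Its terms $-s^i_kx_{k-1}x_\nu$ with $k>i$ must therefore vanish, which proves the claim.

Thus $f_\kappa$ receives weight zero. All the other constraints hold on $E_{\kappa-1}$, so $E_{\kappa-1}\subseteq\widetilde F_{\kappa-1}$. Comparison with (5) finishes the proof. □

*Proof of Theorem 2.2.* Put $p_j=\lfloor\log_2D_j\rfloor$ and $L_j=p_1+\dots+p_j$, with $L_0=0$.

*Part (i) and sufficiency in (ii).* We may assume $C_t\ne\emptyset$. Take the sequence of length $l=\min\{d,\kappa-1\}$ from Lemma 4.3. Lemma 4.4(iii) gives, by induction,

$$C_j\subseteq B_{\min\{L_j,l\}}\qquad(j=0,\dots,t).\tag{9}$$

Suppose that $L\ge l+1$. Put $A=\operatorname{aff}C_{t-1}$, $D=D_t$ and $i=\min\{L_{t-1},l\}$. Then $A\subseteq B_i$ and $2^{l-i+1}\le D$.

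Let $s\ge0$ make $f_s$ convex on $B_l$. The quadratic $g=f_s\circ\Pi_l$ is convex, and $\beta=g-f_s$ vanishes on $B_l$. We have $\beta\in N_D(A)$: for $i=l$ it vanishes on $A$, and for $i<l$ we apply Lemma 4.4(ii) and (7). Therefore

$$\delta-g=(\delta-\beta)-f_s\in M_D(A)\qquad(\delta>0).$$

It follows that $g\le0$ on $C_t$. By (9), $C_t\subseteq B_l$, where $g=f_s$. Hence $C_t\subseteq\widetilde F[B_l]\subseteq\operatorname{cl}\widehat F$.

*Sufficiency in (iii).* The only case not yet covered has $F\ne\emptyset$, $L=l=n-1$, and $D=D_t$ not a power of $2$. Put $e=2^{p_t-1}$. Since $D$ is even, $p_t\ge2$. Thus $e$ is even and $D\ge2e+2$.

By (9), $A=\operatorname{aff}C_{t-1}\subseteq B_{l-p_t}$ and $C_t\subseteq B_l$. Moreover, $\dim B_l\le1$. If $B_l$ is a point, then $B_l=F$ and (3) follows. Otherwise choose affine coordinates $(x',z)\in R^{n-1}\times R$ with $B_l=\{x'=0\}$.

Powers of linear forms span the homogeneous polynomials of each degree. Lemma 4.4(iii) and (7) therefore give

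$$\chi(x')\in N_D(A)\quad\text{whenever }\deg\chi\le2e\text{ and }\chi(0)=0.\tag{10}$$

Let $s\ge0$ make $f_s$ convex on $B_l$, and write

$$f_s=a_2z^2+(a_1+v(x'))z+a_0+\psi(x'),$$

where $a_2\ge0$, $v$ is linear, $\deg\psi\le2$ and $\psi(0)=0$. By Lemma 4.3, it suffices to prove that $a_2z^2+a_1z+a_0\le0$ on $C_t$.

Suppose first that $a_2>0$. For $0<\alpha<a_2$,

$$f_s\succeq(a_2-\alpha)z^2+a_1z+a_0+\Big(\psi-\frac{v^2}{4\alpha}\Big).$$

The last bracket belongs to $N_D(A)$ by (10). Hence the convex inequality $(a_2-\alpha)z^2+a_1z+a_0\le\delta$ holds on $C_t$ for every $\delta>0$. Let $\alpha,\delta\to0$.

If $a_2=a_1=0$, then $a_0\le0$, because $\emptyset\ne F\subseteq B_l$.

Finally, suppose that $a_2=0$ and $a_1\ne0$. Put $w=v/a_1$ and

$$\lambda=1-w+w^2-\dots+w^e.$$

As $e$ is even, $\lambda$ is a positive polynomial in $w$, hence a sum of squares. Thus $-\lambda f_s\in M_D(A)$. Since $(1+w)\lambda=1+w^{e+1}$,

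$$\lambda f_s-(a_1z+a_0)=a_1zw^{e+1}+\big[(\lambda-1)a_0+\lambda\psi\big].\tag{11}$$

The bracket has degree at most $e+2\le2e$, so (10) applies to it. For the remaining term,

$$\delta\pm2zw^{e+1}=(zw^e\pm w)^2+z^2(-w^{2e})+(\delta-w^2)\in M_D(A),$$

by Lemma 4.4(iii), (10) and $D\ge2e+2$. The right side of (11) thus belongs to $N_D(A)$. Consequently $\delta-a_1z-a_0\in M_D(A)$ for every $\delta>0$, as required.

*Necessity in (ii) and (iii).* Let $\nu$ be the stated threshold, and suppose that $L<\nu$. Then $\nu\ge2$. Consider (4) with the following choice of $h$:

- for (ii), $h=1$;
- for (iii) with $D_t$ a power of $2$, $h=x_\nu$;
- for (iii) otherwise, $h=x_{\nu+1}$, which is available since $\nu\le n-1$.

In the last two cases $0\in F$.

For $j<t$ we have $L_j\le\nu-2$, so Lemma 4.5(i) gives $E_{L_j}\subseteq C_j$ by induction. In the last round, one of the two parts of Lemma 4.5 applies. Either way, $C_t$ contains a point at which $h>0$. By (5), this point is not in $\operatorname{cl}\widehat F$. □

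*Proof of Theorem 2.3.* (i) Put $\theta=2^{1-\kappa}$, and let $\Delta$ be the unit simplex in $R^m$. Apply Lemma 4.6 to $S=R^m_+$. For $x$ in a bounded subset of $\widetilde F$ and $s\in\Delta$, it gives $f_s(x)\le K\eta(s)^\theta$ with a fixed $K$. By the minimax theorem,

$$\begin{aligned}
\min_{Z\in\mathcal S^n_+,\ \operatorname{Tr}Z\le\rho}\ \max_k\,\big(f_k(x)+Q_k\bullet Z\big)
&=\max_{s\in\Delta}\big(f_s(x)-\rho\eta(s)\big)\\
&\le\max_{\eta\ge0}(K\eta^\theta-\rho\eta)=O(\rho^{-\gamma}),
\end{aligned}$$

because $\theta/(1-\theta)=\gamma$. Thus some $Y\in\mathcal S^{1+n}_+$ with $Y_{00}=1$ projects to $x$, has trace at most $\rho+O(1)$, and violates the constraints by $O(\rho^{-\gamma})$.

Hoffman's bound gives $Y'$ within $O(\rho^{-\gamma})$ of $Y$ such that $Y'_{00}=1$ and $P_k\bullet Y'\le0$ for all $k$. Fix a positive definite $\bar Y\in\widehat{\mathcal G}$. For a suitable $\alpha=O(\rho^{-\gamma})$, the matrix $(1-\alpha)Y'+\alpha\bar Y$ is positive semidefinite, and so lies in $\widehat{\mathcal G}$. Its projection is within $O(\rho^{-\gamma})$ of $x$, and its trace is at most $2\rho$ for large $\rho$. Replace $\rho$ by $\rho/2$.

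(ii) Take (6). Let $Y\in\widehat{\mathcal G}$ have trace at most $\rho$, and put $\delta=Y_{01}$. The constraints give

$$Y_{11}\le\delta,\qquad Y_{12}\ge1,\qquad Y_{1k}\ge Y_{k-1,k-1}\quad(3\le k\le\kappa).$$

Since $Y_{1k}^2\le Y_{11}Y_{kk}$, we obtain $\delta>0$, $Y_{22}\ge1/\delta$, and $Y_{kk}\ge Y_{k-1,k-1}^2/\delta$ for $3\le k\le\kappa$. Hence $\rho\ge Y_{\kappa\kappa}\ge\delta^{-1/\gamma}$, that is, $\delta\ge\rho^{-\gamma}$. □

*Proof of Theorem 2.4.* Write $f=(f_k)_k$ and $\mathcal Q(Z)=(Q_k\bullet Z)_k$. The dual cone of $\mathcal K$ is $\widetilde T$. By (2) and the bipolar theorem,

$$\widehat F=\{x:-f(x)\in\mathcal K\},\qquad\widetilde F=\{x:-f(x)\in\operatorname{cl}\mathcal K\}.$$

Thus (a) implies (b), which implies (c) and (d). Conversely, suppose that $b\in\operatorname{cl}\mathcal K\setminus\mathcal K$.

To refute (d), take $f_k(x)=x^TQ_kx-b_k-Kx_1$. For large $K$, the first unit vector is strictly feasible, so Condition 1.1 holds. Yet $0\in\widetilde F\setminus\widehat F$.

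To refute (c), choose $Z_j\in\mathcal S^n_+$ with $\mathcal Q(Z_j)\le b+o(1)$. Since $b\notin\mathcal K$, we have $\|Z_j\|\to\infty$. A limit point $Z^*$ of $Z_j/\|Z_j\|$ is nonzero and positive semidefinite, and $\mathcal Q(Z^*)\le0$. Choose $u\ne0$ with $Z^*-uu^T\in\mathcal S^n_+$. Then

$$-\mathcal Q(uu^T)=\mathcal Q(Z^*-uu^T)-\mathcal Q(Z^*)\in\mathcal K.$$

Set $f(x)=\mathcal Q(xx^T)-(u^Tx)b$. Then $0\in F$ and $u\in\widetilde F$. For $x\in\widehat F$, however, $(u^Tx)b=-f(x)+\mathcal Q(xx^T)\in\mathcal K$, which forces $u^Tx\le0$. Hence $u\notin\operatorname{cl}\widehat F$. □

## 5. Concluding Remarks

The proof of Lemma 4.5 uses only the convexity of $g$ and the estimate (8). The thresholds in Theorem 2.2 therefore remain the same if we admit convex inequalities of any degree, nonnegative polynomial weights that are not sums of squares, or products of constraints, provided that every term of a certificate in round $j$ has degree at most $D_j$.

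The sharpness assertions concern the worst case for given $m$ and $n$. A particular QP may need far less, and its set $C_t$ may be strictly smaller than $\operatorname{cl}\widehat F$.
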